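# Optimal Throughput of Particulate Streams Subject to Blocking at Arbitrary Channel Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel that clogs when crowded, and reopens after a delay, may deliver more particles when it is fed less intensely. We study this effect in the circular Markov model of Page, Resing, Viot and Talbot, in which particles enter with intensity $\lambda$, each leaves at rate $\mu$, and a blockage formed by $N$ particles is released at rate $\mu^*$. We determine the shape of the steady state throughput for every $N\ge2$ and every $r=\mu^*/\mu$. For $N\le5$ a finite optimal intensity exists if and only if $r<(N-1)/(2N)$, and it diverges at this threshold. For every $N\ge6$ the threshold $r_c$ is strictly larger, and there the optimal intensity jumps from a finite value to infinity. As $N\to\infty$, $1-r_c\sim\sqrt{(\ln N)/N}$. For an initially empty channel we give an exact criterion that decides whether the time-dependent throughput is monotone, has a single maximum, or oscillates. For $N\ge3$ and any $r$ it oscillates once $\lambda$ is large enough.

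We also allow independent transit times with an arbitrary distribution of finite mean. We show that the steady state throughput is nondecreasing in their variability (convex order), and we find the limit of $r_c$ at large capacity.

**Keywords:** exact results; non-equilibrium processes; queueing theory

## 1. Introduction

Filters, pores and narrow roads can hold only a limited number of objects, and they stop conducting when this number is reached. If the obstruction is eventually removed, open and blocked periods alternate. A stronger input then brings more particles per unit time during the open periods, but it also shortens them. It is natural to ask when this competition selects a finite best intensity.

Gabrielli, Talbot and Viot [1] modeled a channel with Poisson arrivals and a constant transit time. Reversible blockage was added in [2], and capacities $N>2$ in [3]. With constant transit times, the steady state has been solved for $N\le3$ and simulated for larger $N$ [4].

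Page, Resing, Viot and Talbot [5] introduced a Markovian version and computed its steady state throughput for all $N$. They optimized it for $N=2$ and $3$, where a maximum exists if the ratio $r$ of the deblocking rate to the exit rate is below $1/4$ and $1/3$, respectively. They also found the condition for a maximum in time when $N=2$, and explored $N=3$ numerically. For a variant whose total exit rate does not depend on the occupancy, Barré et al. [6] obtained a critical ratio for general $N$ from the expansion at large intensity.

Here we solve both optimization problems of [5] for every $N\ge2$. In the steady state, we show that the expansion at large intensity gives the correct threshold exactly when $N\le5$. For $N\ge6$ the transition is discontinuous, and we locate it at large $N$. In the transient regime, starting from an empty channel, we show that exactly three behaviors occur and we give an algebraic test for each. Finally, we treat the steady state for independent transit times of arbitrary distribution with finite mean. In particular we prove, for all $N$, that exponential transit times give at least the throughput of constant ones with the same mean, as observed numerically in [4].

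## 2. The Circular Markov Model with Arbitrary Capacity

We take $\mu^{-1}$ as the unit of time and allow any $N\ge2$ and $\lambda,r>0$. The number of particles in the channel is a Markov chain on $\{0,\dots,N\}$. From a state $k<N$ it jumps to $k+1$ at rate $\lambda$ and to $k-1$ at rate $k$. From the blocked state $N$ it jumps to $0$ at rate $r$, releasing $N$ particles. If $\pi_k(t)$ are the state probabilities of an initially empty channel, the throughput at time $t$ is

$$J(t)=\sum_{k=1}^{N-1}k\pi_k(t)+Nr\pi_N(t).\tag{1}$$

Its steady state value $j$ and the mean time $\nu$ to the first blockage are [4, 5]

$$j(\lambda)=\frac{\lambda\nu}{\nu+1/r},\qquad \nu=\sum_{k=1}^N\frac{N!}{k\,(N-k)!}\,\lambda^{-k}.\tag{2}$$

Thus $j\to0$ as $\lambda\to0$, and $j$ tends to the saturation value $Nr$ as $\lambda\to\infty$.

### 2.1. Steady State Behavior

Put $x=1/\lambda$. The mean number of particles admitted per cycle, $M(x)=\lambda\nu$, is a polynomial of degree $N-1$ with $M(0)=N$. We introduce two functions that do not depend on $r$:

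$$\psi(x)=\frac{M'(x)}{M(x)^2},\qquad \chi=\frac\lambda N-\frac1\nu=\frac1x\int_0^x\psi(u)\,du.\tag{3}$$

Since $1/j=x+1/(rM)$, we have

$$\frac{dj}{d\lambda}=\frac{j^2x^2}{r}\,(r-\psi),\tag{4}$$

$$\frac1{Nr}-\frac1j=\frac xr\,(\chi-r).\tag{5}$$

By Eq. (5), some finite intensity gives $j>Nr$ if and only if $r$ is smaller than

$$r_c=\sup_{\lambda>0}\left(\frac\lambda N-\frac1\nu\right).\tag{6}$$

The expansion at large intensity detects only the value

$$r_0=\psi(0)=\frac{N-1}{2N}.$$

The relation between the two follows from the next lemma, proved in Appendix 5.1.

**Lemma 1.** *If $2\le N\le5$, then $\psi'<0$ on $(0,\infty)$. If $N\ge6$, there is an $x_s>0$ such that $\psi'>0$ on $(0,x_s)$ and $\psi'<0$ on $(x_s,\infty)$.*

**Theorem 1.**

*(a) Let $2\le N\le5$. Then $r_c=r_0$. For $r<r_0$ the throughput increases up to an intensity $\lambda_{\max}$ and decreases afterwards. For $r\ge r_0$ it is strictly increasing. As $r\uparrow r_0$,*

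$$\lambda_{\max}\sim\frac{(N-1)(5-N)}{6N(r_0-r)}\quad(N\le4),\qquad \lambda_{\max}\sim\sqrt{\frac{6}{5(r_0-r)}}\quad(N=5).\tag{7}$$

*(b) Let $N\ge6$ and $r_s=\psi(x_s)$. Then $r_0<r_c<r_s$, and there are three regimes.*

- *For $r\le r_0$, $j$ increases up to an intensity $\lambda_{\max}$ and decreases afterwards.*
- *For $r_0<r<r_s$, $j$ increases up to $\lambda_{\max}$, decreases to a local minimum, and then increases towards $Nr$.*
- *For $r\ge r_s$, $j$ is strictly increasing.*

*The supremum of $j$ is attained if and only if $r\le r_c$. It is then attained only at $\lambda_{\max}$, and $\lambda_{\max}\le\lambda_c$ for a finite $\lambda_c$ depending only on $N$.*

*Proof.* We have $\psi(0)=r_0$ and $\psi(\infty)=0$, so all the monotonicity statements follow from Eq. (4) and Lemma 1. In each case $1/\lambda_{\max}$ is the solution of $\psi=r$ on the decreasing branch of $\psi$.

For $N\le5$, $\chi$ is the running average of a decreasing function, so $r_c=r_0$. By the coefficients computed in Appendix 5.1, as $x\to0$ the difference $r_0-\psi(x)$ is asymptotic to $(N-1)(5-N)x/(6N)$ if $N\le4$, and to $6x^2/5$ if $N=5$. This gives Eq. (7).

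For $N\ge6$, consider $W=x^2\,d\chi/dx=x\psi-\int_0^x\psi$. It satisfies $W(0)=0$, $W'=x\psi'$ and $W(\infty)=-1/N$. It therefore has exactly one positive zero $x_c$, and $x_c>x_s$. This is the only critical point of $\chi$, and it is its maximum. Hence $r_c=\chi(x_c)>r_0$ and $r_c=\psi(x_c)<r_s$.

The supremum of $j$ is attained exactly when $j\ge Nr$ somewhere, which by Eq. (5) means $r\le r_c$. In that case $1/\lambda_{\max}\ge x_c$, and we take $\lambda_c=1/x_c$. ∎

For $N=2,3$ we recover the thresholds $1/4$ and $1/3$ of [5]. For $N\ge6$ the best intensity jumps from $\lambda_c$ to infinity when $r$ passes $r_c$. For $r_c<r<r_s$ the throughput still has a local maximum, but it lies below the saturation value. The effect is small at $N=6$, where numerical evaluation gives $r_0\approx0.4167$, $r_c\approx0.4189$, $r_s\approx0.4196$ and $\lambda_c\approx17$. At large $N$, however, $r_c$ is nearly twice $r_0$.

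### 2.2. Large N

Define

$$z_r=\left[\ln\frac{N\ln^2N}{2\pi r^2}\right]^{1/2},\qquad \ell=\sqrt{\frac N{\ln N}}.$$

**Theorem 2.** *The threshold $r_c$ increases strictly with $N$, tends to $1$, and satisfies*

$$N(1-r_c)^2=\ln N+2\ln\ln N+2-\ln2\pi+o(1).\tag{8}$$

*For each fixed $r>0$, the local maximum of $j$ exists for all large $N$, and*

$$\lambda_{\max}=N-z_r\sqrt N+o(\ell),\qquad j(\lambda_{\max})=N-z_r\sqrt N-\ell+o(\ell).\tag{9}$$

*For large $N$ it is the global maximum if and only if $r<1$.*

*Proof.* Setting $\lambda=N/y$ gives $\chi=1/y-1/\nu$, with

$$\nu=\sum_{k=1}^N\frac{y^k}{k}\prod_{i=0}^{k-1}\left(1-\frac iN\right).$$

At fixed $y$ this increases strictly with $N$. For $N\ge6$ the supremum in Eq. (6) is attained, so $r_c(N+1)>r_c(N)$. For $N\le5$ we have $r_c(N+1)\ge r_0(N+1)>r_0(N)=r_c(N)$.

In Appendix 5.2 we show that if $\lambda=N-z\sqrt N$ and $z\sim\sqrt{\ln N}$, then

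$$\nu\sim\sqrt{2\pi}\,e^{z^2/2}/z.\tag{10}$$

Take $z=z_r+\xi/z_r$. Uniformly for $|\xi|\le1$ we get $r\nu\sim e^{\xi}N/\ell$, and therefore

$$N-j=N-\lambda+\frac{\lambda}{1+r\nu}=z_r\sqrt N+\ell\left(\xi+e^{-\xi}+o(1)\right).\tag{11}$$

The function $\xi+e^{-\xi}$ has a strict minimum, equal to $1$, at $\xi=0$. Hence $j$ has a local maximum at some $\xi=o(1)$. By Theorem 1 it has no other, which proves Eq. (9).

The quantity $N(1-\chi)=N-\lambda+N/\nu$ has the expansion (11) with $r=1$. Since $\chi$ has only one critical point, the same argument gives

$$\sqrt N\,(1-r_c)=z_1+\frac{1+o(1)}{z_1}.$$

Squaring yields Eq. (8). The last assertion follows from Theorem 1 and $r_c\uparrow1$. ∎

### 2.3. Kinetic Behavior

**Laplace Transforms.** The natural tool is the family of Charlier polynomials, as in Karlin and McGregor's treatment of many-server queues [7]:

$$C_k(s)=\sum_{i=0}^k\binom ki\frac{s(s+1)\cdots(s+i-1)}{\lambda^i}.$$

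They obey $sC_k=\lambda(C_{k+1}-C_k)+k(C_{k-1}-C_k)$. By optional stopping, the time $T$ of the first blockage therefore satisfies $\mathbb Ee^{-sT}=1/C_N(s)$ for $s>0$.

As functions of $-s$, these polynomials are orthogonal for the Poisson distribution. The zeros of $C_N$ are thus $-\theta_1,\dots,-\theta_N$ with $0<\theta_1<\dots<\theta_N$, and there is an integer strictly between any two consecutive $\theta_i$ [8, Theorems 3.3.1 and 3.41.2]. In particular $\theta_2>1$.

Let $a_0\le a_1\le\dots\le a_N$ be the numbers $r,\theta_1,\dots,\theta_N$ in increasing order, so that $a_2\ge\theta_2>1$. With $\kappa=N(1-r)$, define

$$F(s)=\Big(1+\frac sr\Big)C_N(s)=\prod_{i=0}^N\Big(1+\frac s{a_i}\Big),$$

$$H(s)=\frac{r\,(F(s)-1)}{s},\qquad R(s)=\frac{\lambda H(s)-\lambda-\kappa s}{s+1}.\tag{12}$$

Both $H$ and $R$ are polynomials, because $F(0)=1$ and because $C_N(-1)=1-N/\lambda$ gives

$$H(-1)=1-\kappa/\lambda.\tag{13}$$

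The duration of a complete cycle has transform $1/F$. Summing over cycles, $\pi_N$ has transform $1/[r(F-1)]$. Hence $p=\pi_N'$ has transform $1/H$, and $p(0)=0$ since $H$ has degree $N\ge2$.

The mean occupancy $L=\sum_kk\pi_k$ obeys $L'=\lambda(1-\pi_N)-J$, while Eq. (1) reads $J=L-\kappa\pi_N$. It follows that $J'+J=\lambda-\lambda\pi_N-\kappa p$ and $J'(0)=\lambda$. Differentiating and solving for $J'$ gives

$$g(t):=e^tJ'(t)=\lambda-\int_0^te^uw(u)\,du,\qquad w=\lambda p+\kappa p'.\tag{14}$$

In particular, $J'$ has transform $R/H$.

**Theorem 3.** *Let $N\ge2$ and $\lambda,r>0$, let the channel be initially empty, and let $I=(-a_2,-a_1)$.*

*(i) If $H$ has no zero in $I$, then $J(t)-j$ changes sign infinitely often.*

*Otherwise, let $\gamma$ be the largest zero of $H$ in $I$.*

*(ii) If $R(\gamma)\ge0$, then $J'(t)>0$ for all $t\ge0$.*

*(iii) If $R(\gamma)<0$, then $J$ increases up to a finite time and decreases afterwards.*

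*For each $N\ge3$ and $r>0$, case (i) holds for all sufficiently large $\lambda$.*

We prove these statements in turn.

**The Oscillatory Case.** Suppose $H$ has no zero in $I$. As $F$ vanishes at the ends of $I$, we have $F<1$ on $I$. We first show that the zeros of $H$ with largest real part are all nonreal.

Let $\sigma_0$ be a real zero of $H$. It is negative, and $F(\sigma_0)=1$. Since $F<1$ on $(-a_0,0)$ and on $I$, at least four of the numbers $\sigma_0+a_k$ are negative.

For $\sigma\in[\sigma_0,0]$, let $y(\sigma)$ be the least $y\ge0$ with $|F(\sigma+iy)|\ge1$. This function is continuous, because $|F(\sigma+iy)|$ increases strictly and without bound in $y\ge0$. The path $\sigma+iy(\sigma)$ avoids the zeros of $F$. Taking arguments in $[0,\pi]$, the function

$$\Phi(\sigma)=\sum_{k=0}^N\arg\big(\sigma+iy(\sigma)+a_k\big)$$

is therefore continuous, with $\Phi(0)=0$ and $\Phi(\sigma_0)\ge4\pi$. So $\Phi(\sigma)=2\pi$ for some $\sigma\in(\sigma_0,0)$. If $y(\sigma)=0$, then $\sigma\in I$ and $F(\sigma)\ge1$, which is excluded. Thus $y(\sigma)>0$ and $F(\sigma+iy(\sigma))=1$. We have found a nonreal zero to the right of $\sigma_0$.

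At a nonreal zero of $H$ we have $R=-(\lambda+\kappa s)/(s+1)\ne0$, so no such pole of $R/H$ cancels. Inverting the transform gives

$$J(t)-j=t^me^{\omega t}\,[P(t)+o(1)]$$

for some real $\omega$ and integer $m\ge0$, where $P$ is a nonzero real trigonometric sum with no constant term. Being almost periodic with mean zero, $P$ satisfies $\liminf P<0<\limsup P$. This proves (i).

**The Non-Oscillatory Case.** Suppose $H$ has a zero in $I$. On $I$, $\ln F$ is strictly concave and tends to $-\infty$ at both ends. So $H$ has exactly two zeros $\gamma_-\le\gamma$ in $I$, counted with multiplicity, and within $I$ we have $F>1$ exactly on $(\gamma_-,\gamma)$. The following lemma is proved in Appendix 5.3.

**Lemma 2.** *In this case $p$ and $p_1=p'-\gamma p$ are positive for $t>0$. Their Laplace integrals converge for $s>\gamma$ and $s>\gamma_-$, respectively, to $1/H(s)$ and $(s-\gamma)/H(s)$. The ratio $p'/p$ decreases strictly from $+\infty$ to $\gamma$.*

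Put $\eta=\lambda+\kappa\gamma$. Then

$$w=p\,(\lambda+\kappa p'/p)=\kappa p_1+\eta p,\qquad (1+\gamma)R(\gamma)=-\eta.$$

First let $\gamma<-1$, so that $R(\gamma)$ has the sign of $\eta$. By Lemma 2 and Eq. (13), $\int_0^\infty e^tw\,dt=(\lambda-\kappa)/H(-1)=\lambda$. Thus $g(0)=\lambda$ and $g(\infty)=0$.

- If $\eta\ge0$ and $\kappa\ge0$, then $w>0$. So $g$ decreases to $0$ and is positive.
- If $\kappa<0$, then $\eta>0$, and $w$ is first negative and then positive. So $g$ rises, then decreases to $0$, and is positive.
- If $\eta<0$, then $\kappa>0$, and $w$ is first positive and then negative. So $g$ decreases, then increases to $0$, and changes sign exactly once.

Now let $\gamma\ge-1$. Then $a_1<1<\theta_2$, which forces $r<1$ and $\kappa>0$.

- If $\gamma>-1$ and $\eta>0$, then $R(\gamma)<0$ and $w>\eta p>0$. Since $e^{-\gamma t}p$ increases, $g$ decreases to $-\infty$ and changes sign exactly once.
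- If $\gamma>-1$ and $\eta\le0$, then $R(\gamma)\ge0$ and $\lambda<\kappa$. By Eq. (13), $F(-1)>1$. As $-1\in I$, this gives $\gamma_-<-1$. Therefore $g>0$, because
$$\int_0^te^uw\,du<\kappa\int_0^\infty e^up_1\,du=\lambda\,\frac{\kappa+\kappa\gamma}{\kappa-\lambda}\le\lambda.$$
- If $\gamma=-1$, then $\kappa=\lambda$, $w=\lambda p_1$ and $R(\gamma)=\lambda(H'(-1)-1)$. Letting $s\downarrow-1$ in Lemma 2 gives $\int_0^\infty e^tp_1\,dt=1/H'(-1)\in(0,\infty]$. So $g$ decreases strictly to $\lambda(1-1/H'(-1))$, which is negative exactly when $R(\gamma)<0$.

This proves (ii) and (iii).

**Large Intensity.** By the recurrence for $C_k$, the $\theta_i$ are the eigenvalues of the symmetric tridiagonal matrix with diagonal entries $\lambda+k$ $(0\le k<N)$ and off-diagonal entries $\sqrt{k\lambda}$ $(1\le k<N)$. Hence $\theta_i=\lambda+O(\sqrt\lambda)$ at fixed $N$.

For large $\lambda$ we have $I=(-\theta_2,-\theta_1)$. On this interval $1+s/\theta_i=O(\lambda^{-1/2})$ and $1+s/r=O(\lambda)$, so $F=O(\lambda^{1-N/2})$. For $N\ge3$ this tends to zero, and case (i) holds. The proof of Theorem 3 is complete. ∎

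**Examples.** For $N=2$ one finds $\lambda R(s)=s+r(1+2\lambda)$, and $R(\gamma)=0$ is the kinetic boundary of [5].

For $N=3$, the numerical solutions in [5] showed no maximum in time when $r>0.75$. By Theorem 3, no threshold of this kind holds exactly for any $N\ge3$. For instance, $N=3$, $\lambda=2$ and $r=4/5$ give

$$40H(s)=5s^3+49s^2+136s+120.$$

The discriminant is $-120544$, so there is a single real zero and we are in case (i). The complex zeros are close to $-1.97\pm0.45i$, and so the oscillation is very strongly damped.

## 3. Comparison of Models with General Transit Times

We keep Poisson arrivals, but now let the transit times be independent copies of a random variable $\tau>0$ with mean $1$. The blockage times are independent of these and of each other, with any common distribution of mean $1/r$. An open period lasts until the time $T$ at which the occupancy $X(t)$ of an initially empty $M/G/\infty$ queue reaches $N$. The variable $X(t)$ is Poisson with mean $\lambda m(t)$, where

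$$m(t)=\mathbb E\min(\tau,t).$$

Let $\nu=\mathbb ET$, so that $\lambda\nu$ is the mean number of particles admitted per cycle. Divide the arrivals into successive groups of $N$. Independently for each group, all its members are present together with a probability $q>0$, and $q\to1$ as $\lambda\to\infty$. Hence $N\le\lambda\nu\le N/q$.

As in [4], averaging over cycles gives $j=\lambda\nu/(\nu+1/r)$. The saturation value is again $Nr$, and Eq. (5) holds with $\chi=\lambda/N-1/\nu$. So the number $r_c\in[0,\infty]$ defined by Eq. (6) is still the threshold below which a finite intensity gives $j>Nr$.

**Theorem 4.**

*(a) Let $\tau_0,\tau_1$ be transit times of mean $1$ with $\mathbb E\varphi(\tau_0)\le\mathbb E\varphi(\tau_1)$ for all convex $\varphi$. For all $N\ge2$ and $\lambda,r>0$, the values of $\nu$, $j$ and $r_c$ for $\tau_0$ do not exceed those for $\tau_1$. In particular, a constant transit time minimizes all three.*

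*(b) For every fixed transit time distribution of mean $1$,*

$$\lim_{N\to\infty}r_c=\rho:=\sup_{t>0}\left(\frac1{m(t)}-\frac1t\right)\in[1,\infty].\tag{15}$$

The proof of (a) is an instance of the perturbation formula for Poisson processes [9, Chapter 19]. Related comparisons of infinite-server processes, based on the supermodular order, are used in teletraffic theory [10].

*Proof of (a).* Let $G_0,G_1$ be the two distributions, and draw the transit times from $(1-\epsilon)G_0+\epsilon G_1$. Fix $t>0$. Given their number, the arrivals in $[0,t]$ are independent and uniform. Differentiating the resulting series term by term gives

$$\frac{d}{d\epsilon}\mathbb P_\epsilon(T>t)=\lambda\,\mathbb E_\epsilon\int\varphi_X(s)\,(G_1-G_0)(ds).\tag{16}$$

Here $\varphi_X(s)$ is the measure of the set of $u\in[0,t]$ such that $X+\mathbf 1_{[u,u+s)}<N$ throughout $[0,t]$.

If $T\le t$, then $\varphi_X=0$. Otherwise, the set $\{v\in[0,t]:X(v)\le N-2\}$ has finitely many component intervals. A component of length $l$ contributes $l$ to $\varphi_X(s)$ if it contains $t$, and $(l-s)^+$ if it does not. Thus $\varphi_X$ is bounded and convex, and Eq. (16) is nonnegative.

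Integrating over $\epsilon$ and $t$ orders the values of $\nu$. Both $j$ and $\chi$ increase with $\nu$. The last assertion follows from Jensen's inequality. ∎

*Proof of (b).* Letting $t\to\infty$ shows that $\rho\ge1$.

For the lower bound, fix $t>0$ and $\epsilon\in(0,1)$, and take $\lambda=(1-\epsilon)N/m(t)$. Counting the arrivals that find at least $N-1$ particles gives

$$\mathbb P(T\le t)\le\lambda t\;\mathbb P\big(\mathrm{Poisson}((1-\epsilon)N)\ge N-1\big)\longrightarrow0.$$

Hence $\liminf\nu\ge t$ and $\liminf r_c\ge(1-\epsilon)/m(t)-1/t$. Since $t$ and $\epsilon$ are arbitrary, $\liminf r_c\ge\rho$.

For the upper bound we may assume $\rho<\infty$, and we must bound $\chi$ uniformly in $\lambda$. Put $y=N/\lambda$, so that $\nu\ge y$ and $\chi=(\nu-y)/(y\nu)$.

The mean number of particles that leave by time $T$ is $\lambda\nu-N$. The Mecke formula [9, Theorem 4.1] computes this mean by inserting an extra particle at time $u$ and integrating, against $\lambda\,du$, the probability that it leaves by the time of blockage. An extra particle can only decrease $T$. With $\tau$ independent of $T$, we therefore get

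$$\nu-y\le\mathbb E(T-\tau)^+=\mathbb E[T-m(T)]\le\rho\,\mathbb E[T\,m(T)].\tag{17}$$

If $1/y\le(1+2\epsilon)\rho$, then $\chi\le(1+2\epsilon)\rho$ directly. Otherwise $(1+\epsilon)y<1$, and we can choose $t_1$ with $m(t_1)=(1+\epsilon)y$. Then

$$\frac1{t_1}\ge\frac1{m(t_1)}-\rho\ge\frac1y\left(\frac1{1+\epsilon}-\frac1{1+2\epsilon}\right),$$

so $t_1\le D_\epsilon y$ with $D_\epsilon$ depending only on $\epsilon$.

In successive time windows of length $t_1$, count the particles that arrive in a window and are still present at its end. These counts are independent Poisson variables of mean $(1+\epsilon)N$. Thus $\mathbb P(T>kt_1)\le\zeta_N^k$, where $\zeta_N=\mathbb P(\mathrm{Poisson}((1+\epsilon)N)<N)\to0$.

In Eq. (17), use $m(T)\le(1+\epsilon)y$ when $T\le t_1$, and $m(T)\le T$ otherwise. Dividing by $y\nu\ge y^2$ gives

$$\chi\le\rho\Big(1+\epsilon+D_\epsilon^2\sum_{k\ge1}(k+1)^2\zeta_N^k\Big).$$

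The right side does not depend on $\lambda$. So $\limsup r_c\le(1+2\epsilon)\rho$ for every $\epsilon$. ∎

Constant and exponential transit times both give $\rho=1$. The two models therefore share the same limiting threshold, and at finite $N$ the Markovian one bounds the other from above. Frequent short transits change the answer. Indeed

$$\frac1{m(t)}-\frac1t\ge\frac1{t^2}\int_0^t\mathbb P(\tau\le u)\,du,$$

so a gamma distribution with shape parameter below $1$ has $\rho=\infty$.

## 4. Conclusion

We have classified the steady state throughput of the circular Markov model for every capacity $N\ge2$. The continuous transition known for $N=2,3$ persists up to $N=5$, with threshold $(N-1)/(2N)$. For all $N\ge6$ it is replaced by a jump of the optimal intensity, at a larger threshold that increases to $1$. For fixed $\mu^*<\mu$ and large $N$, the optimal intensity lies about $\mu\sqrt{N\ln N}$ below $N\mu$.

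For an initially empty channel, the throughput is monotone in time, has one maximum, or oscillates about its limit, and the polynomials $H$ and $R$ decide which.

For general transit times we obtained a comparison principle and the limiting threshold. We have not determined the number of extrema of $j(\lambda)$ in that setting.

## 5. Appendices

### 5.1. Proof of Lemma 1

Put $n=N-1$ and $b_i=n(n-1)\cdots(n-i+1)$, so that $b_0=1$ and $b_i=0$ for $i>n$. By Eq. (2), $M=N\sum_ib_ix^i/(i+1)$. Hence

$$-M^3\psi'=2M'^2-MM''=N^2\sum_{d=2}^{2n}c_dx^{d-2},\qquad c_d=\sum_{i+k=d}b_ib_k\,\frac{3ik-d(d-1)/2}{(i+1)(k+1)}.\tag{18}$$

The numerator equals $3(i+1)(k+1)-(d+2)(d+3)/2$, and $d+2=(i+1)+(k+1)$. By symmetry in $i$ and $k$,

$$c_d=3V_d-(d+3)U_d,\qquad V_d=\sum_{i+k=d}b_ib_k,\qquad U_d=\sum_{i+k=d}\frac{b_ib_k}{i+1}.\tag{19}$$

In particular $c_0=c_1=0$ and $c_2=n(4-n)/6$. For $n=4$ one finds $c_3=12$.

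Say that a finite sequence *crosses upward* if every term that follows a positive term is positive. We will show that $c_0,\dots,c_{2n}$ crosses upward, using the following observation twice.

$(*)$ If $y_0=0$ and $y_{d+1}=\alpha_dy_d+\beta_d$, where $\alpha_d\ge0$ and $(\beta_d)$ crosses upward, then $(y_d)$ crosses upward.

Indeed, $y_d>0$ requires $\beta_i>0$ for some $i<d$. Then $\beta_d>0$, and so $y_{d+1}>0$.

**The Range $\max(n,2)\le d\le2n$.** Here $b_ib_{d-i}$ is proportional to $1/[(n-i)!\,(n-d+i)!]$. Under these weights $i$ is distributed as $d-n+Y$, with $Y\sim\mathrm{Bin}(2n-d,\frac12)$. Let $Y'\sim\mathrm{Bin}(2d-2n,\frac12)$ be independent of $Y$. Its mean is $d-n$, and $Y+Y'\sim\mathrm{Bin}(d,\frac12)$. By Jensen's inequality,

$$\frac{U_d}{V_d}\le\mathbb E\,\frac1{1+Y+Y'}=\frac{2-2^{-d}}{d+1}<\frac3{d+3}.$$

The last step reads $7/12<3/5$ for $d=2$, and follows from $2/(d+1)\le3/(d+3)$ for $d\ge3$. Thus $c_d>0$ in this range.

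**The Range $d\le n$.** From $b_{k+1}=(n-k)b_k$ we obtain

$$V_{d+1}=b_{d+1}+\Big(n-\frac d2\Big)V_d,\qquad U_{d+1}=\frac{b_{d+1}}{d+2}+V_d+(n-d-1)U_d.\tag{20}$$

Set $q_d=6n-d^2-7d$. Substitution in Eq. (19) gives

$$c_{d+1}=\frac{(d+4)(n-d-1)}{d+3}\,c_d+e_d,\qquad e_d=\frac{2(d+1)}{d+2}\,b_{d+1}-\frac{q_dV_d}{2(d+3)}.\tag{21}$$

By $(*)$, it suffices to show that $e_0,\dots,e_{n-1}$ crosses upward.

In this range $b_{d+1}>0$, so $e_d>0$ whenever $q_d\le0$. Since $q_d$ decreases, we need only consider the initial segment on which $q_d>0$. There $e_d$ has the sign of

$$f_d=h_db_{d+1}-V_d,\qquad h_d=\frac{4(d+1)(d+3)}{(d+2)\,q_d}.$$

We have $f_0=0$. If $d$ and $d+1$ both lie in the segment, Eq. (20) gives

$$f_{d+1}=\Big(n-\frac d2\Big)f_d+b_{d+1}\delta_d,\qquad \delta_d=(n-d-1)h_{d+1}-\Big(n-\frac d2\Big)h_d-1.$$

To simplify $\delta_d$, write $k=d+2$ and use

$$6(n-d-1)=q_{d+1}+k(k-1),\qquad 6\Big(n-\frac d2\Big)=q_d+k^2-4,\qquad q_d-q_{d+1}=2k+4.$$

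The result is

$$\begin{aligned}\delta_d&=\frac{(k-1)(k+2)}{3k(k+1)}\left[\frac{2k^3}{q_{d+1}}-\frac{2(k^3-3k-2)}{q_d}-1\right]\\&=\frac{(k-1)(k+2)}{3k(k+1)}\left[\frac{4k^3(k+2)}{q_dq_{d+1}}+\frac{2(3k+2)}{q_d}-1\right].\end{aligned}\tag{22}$$

The last bracket increases with $d$, so $(b_{d+1}\delta_d)$ crosses upward. By $(*)$, so does $(f_d)$, hence $(e_d)$, and hence $c_0,\dots,c_n$.

**The Sign of $\psi'$.** Combining the two ranges, $c_0,\dots,c_{2n}$ crosses upward and $c_{2n}>0$. If $n\le3$, then $c_2>0$. If $n=4$, then $c_2=0$ and $c_3>0$. In these cases the polynomial in Eq. (18) is positive for $x>0$.

If $n\ge5$, then $c_2<0$ and the coefficients change sign exactly once. By Descartes' rule the polynomial has exactly one positive zero $x_s$, where it passes from negative to positive. ∎

### 5.2. Mean Time to First Blockage at Large N

Let $\lambda=N-z\sqrt N$ with $z\sim\sqrt{\ln N}$. The binomial theorem and Eq. (2) give

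$$\nu=\int_0^\infty e^{-\lambda u}\,\frac{(1+u)^N-1}{u}\,du=\int_0^\infty e^{zv-N[u-\ln(1+u)]}\,\big[1-(1+u)^{-N}\big]\,\frac{dv}{v},$$

where $u=v/\sqrt N$. We split the last integral into three parts.

For $v\le1$ we have $1-(1+u)^{-N}\le\min(1,v\sqrt N)$. This part is at most $e^z(1+\frac12\ln N)=N^{o(1)}$.

For $v\ge N^{1/7}$ and large $N$,

$$N[u-\ln(1+u)]\ge\tfrac14\min(v^2,v\sqrt N)\ge(z+1)v,$$

so this part is at most $1$.

For $1\le v\le N^{1/7}$, the integrand equals $(1+o(1))\,e^{z^2/2}e^{-(v-z)^2/2}/v$ uniformly. Its integral is asymptotic to $\sqrt{2\pi}\,e^{z^2/2}/z=N^{1/2+o(1)}$. This dominates the other two parts and proves Eq. (10). ∎

### 5.3. Proof of Lemma 2

**Positivity.** Write $F=AB$ with $A(s)=(1+s/a_0)(1+s/a_1)$. For $s>-a_2$ we have $1/B(s)=\mathbb Ee^{-sZ}$, where $Z$ is a sum of independent exponential variables with rates $a_2,\dots,a_N$.

The function $A-1/B=(F-1)/B$ vanishes at $0$ and at $\gamma$. Taking its second divided difference at the points $0,\gamma,s$ gives

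$$\frac{H(s)}{rB(s)(s-\gamma)}=\frac{1-K(s)}{a_0a_1},\qquad K(s)=a_0a_1\int_0^\infty\!\!\int_0^\infty e^{-su-\gamma v}\,\mathbb P(Z>u+v)\,du\,dv.\tag{23}$$

Here we used the Hermite–Genocchi formula: the divided difference of $s\mapsto e^{-sZ}$ at these points is the integral of $e^{-su-\gamma v}$ over the triangle $u,v\ge0$, $u+v\le Z$.

Thus $K$ is the Laplace transform of a positive function, and it is finite and strictly decreasing on $(-a_2,\infty)$. The left side of Eq. (23) vanishes at $\gamma_-$, also when $\gamma_-=\gamma$. So $K(\gamma_-)=1$, and for $s>\gamma_-$

$$\frac{s-\gamma}{H(s)}=\frac{a_0a_1}{rB(s)}\sum_{i\ge0}K(s)^i.$$

Each term on the right is the transform of a positive function. For large $s$ the left side is the transform of the continuous function $p_1$, because $p(0)=0$. By uniqueness of Laplace transforms, $p_1$ is almost everywhere the sum of these positive functions. It is therefore at least $a_0a_1/r$ times the density of $Z$, and its Laplace integral converges for $s>\gamma_-$. The corresponding claims for $p$ follow from

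$$p(t)=\int_0^te^{\gamma(t-u)}p_1(u)\,du.$$

**Log-Concavity.** We use the positivity of minors of odd order for motion on a circle, which goes back to Karlin and McGregor [11], and we include the short argument needed here.

Let $P_{kl}(t)$ be the transition probabilities of the chain. Consider the $3\times3$ minors with rows $0,1,2$ and increasing column indices. By the forward equation, the derivative of such a minor is a multiple of itself plus nonnegative multiples of determinants in which one column index has been replaced. The replacement is either by an adjacent index, or of $0$ by $N$. Such a determinant has a repeated column, or has increasing indices, or has increasing indices after a cyclic permutation of three columns, which is even. The minors therefore solve a linear system with nonnegative off-diagonal coefficients. They are nonnegative at $t=0$, and so they remain nonnegative.

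Let $u_k=P_{kN}$, so that $u_k'=\lambda P_{k,N-1}-ru_k$. Sum the minors with columns $(l,N-1,N)$ over $l\le N-2$ and use $\sum_{l=0}^NP_{kl}=1$. This gives

$$\Delta:=\det\big(1,\ u_k',\ u_k\big)_{k=0,1,2}\ge0.$$

Since $u_0'=p$, the backward equations at states $0$ and $1$ yield

$$u_1-u_0=\frac p\lambda,\qquad u_2-u_1=\frac{p'+(\lambda+1)p}{\lambda^2}.$$

Subtracting consecutive rows, we find $\Delta=(p'^2-pp'')/\lambda^3$. Hence $p'/p$ is nonincreasing on $(0,\infty)$.

Since $p$ is entire and $p(0)=0$, the ratio $p'/p$ tends to $+\infty$ as $t\downarrow0$. It is analytic and nonconstant, so it decreases strictly. Its limit at infinity is at least $\gamma$, because $p_1>0$. The limit cannot exceed $\gamma$, because the Laplace integral of $p$ converges for every $s>\gamma$. ∎

## References

[1] Gabrielli A, Talbot J and Viot P 2013 *Phys. Rev. Lett.* **110** 170601

[2] Barré C, Talbot J and Viot P 2013 *EPL* **104** 60005

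[3] Barré C, Talbot J, Viot P, Angelani L and Gabrielli A 2015 Generalized model of blockage in particulate flow limited by channel carrying capacity *Phys. Rev. E* **92** 032141

[4] Barré C, Page G, Talbot J and Viot P 2019 Recurrence dynamics of particulate transport with reversible blockage: from a single channel to a bundle of coupled channels, arXiv:1902.01725

[5] Page G, Resing J, Viot P and Talbot J 2018 Optimizing the throughput of particulate streams subject to blocking, arXiv:1803.04406

[6] Barré C, Page G, Talbot J and Viot P 2018 Stochastic models of multi-channel particulate transport with blockage, arXiv:1803.09629

[7] Karlin S and McGregor J 1958 Many server queueing processes with Poisson input and exponential service times *Pacific J. Math.* **8** 87

[8] Szegő G 1975 *Orthogonal Polynomials* 4th edn (Providence: American Mathematical Society)

[9] Last G and Penrose M 2017 *Lectures on the Poisson Process* (Cambridge: Cambridge University Press)

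[10] Vanichpun S and Makowski A M 2002 Positive correlations and buffer occupancy: lower bounds via supermodular ordering *Proc. IEEE INFOCOM 2002*

[11] Karlin S and McGregor J 1959 Coincidence probabilities *Pacific J. Math.* **9** 1141
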